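# The fixed-parameter approximation threshold of two-level facility location with a budget on plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric two-level facility location problem when at most $p$ second-level facilities (plants) may be opened. First-level facilities (depots) have arbitrary opening costs, and their number is unrestricted. Let $\rho=1.7739\ldots$ be the root of
$$\rho=1+\frac2e+\Bigl(1-\frac1e\Bigr)\exp\Bigl(-\frac{\rho}{1-1/e}\Bigr).$$
We give a randomized $(\rho+\epsilon)$-approximation algorithm whose running time is $(p/\epsilon)^{O(p)}$ times a polynomial. Under the Gap Exponential Time Hypothesis, no algorithm with running time $T(p)$ times a polynomial has a smaller constant ratio than $\rho$. Under that hypothesis, the problem is therefore strictly harder to approximate than both $p$-median and single-level facility location.

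If the number of open depots is also a parameter, the ratios drop to their single-level values: $1+2/e+\epsilon$ with budgets on both levels, and $1.463\ldots+\epsilon$ without budgets.

**Key words.** Two-level facility location – Fixed-parameter approximation – Randomized rounding – Hardness of approximation

## 1. Introduction

### 1.1. Problem statement

An instance of the two-level facility location problem (2-LFLP) consists of a set $\mathcal D$ of $n$ clients, a set $\mathcal F_1$ of *depots* and a set $\mathcal F_2$ of *plants*. All of them lie in a metric space with distances $c$, and each facility has an opening cost $f\ge0$. The task is to find nonempty sets $S_1\subseteq\mathcal F_1$ and $S_2\subseteq \mathcal F_2$ minimizing
$$\sum_{k\in S_1}f_k+\sum_{i\in S_2}f_i+\sum_{j\in\mathcal D}\ \min_{k\in S_1,\,i\in S_2}(c_{jk}+c_{ki}).$$

In the *$p$-plant problem* we also require $|S_2|\le p$. This describes a distribution system with a few factories and many warehouses. It contains the 2-LFLP, by taking $p=|\mathcal F_2|$. It also contains the $p$-median problem, by putting a free plant and a free depot at every candidate site.

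A *fixed-parameter* algorithm runs in time $T(p)$ times a polynomial in the input size, where the polynomial does not depend on $p$. We determine the best ratio that such an algorithm can have.

### 1.2. Previous results

For a single level the thresholds are known. Guha and Khuller [10] showed that facility location is hard to approximate below $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$. Cohen-Addad et al. [5] obtained fixed-parameter ratios $\alpha_*+\epsilon$ for facility location and $1+2/e+\epsilon$ for $p$-median, with the number of open facilities as the parameter. They proved the latter optimal under the Gap Exponential Time Hypothesis (Gap-ETH). Both ratios have recently been attained in polynomial time, by OpenAI [15] and by Hajiaghayi, Mahdian and Mirrokni [11].

Less is known for two levels. Shmoys, Tardos and Aardal [16] gave a ratio of 3.16 for the 2-LFLP, and Aardal, Chudak and Shmoys [1] gave 3. Zhang [17] reached 1.77 with a quasi-greedy algorithm, which opens a plant together with an approximately best set of depots. He asked whether the lower bound 1.463 could be raised, and Krishnaswamy and Sviridenko [13] raised it to 1.539. Byrka and Rybicki [3] and Byrka, Li and Rybicki [2] improved the ratios for three or more levels by rounding a tree-shaped relaxation. None of these algorithms respects a budget on plants, and we know of no published ratio for the $p$-plant problem.

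Once the plants are fixed, what remains is a metric single-level problem. Enumerating them therefore gives the ratio $\alpha_*$ by [11], but the running time has a factor $|\mathcal F_2|^p$. The method of [5] avoids such a factor by submodular maximization. It does not carry over directly, because the two-level cost is not supermodular (see [17]) and the depots are too many to guess.

### 1.3. Our results and techniques

Throughout the paper we write
$$\eta=1-\frac1e,\qquad \sigma=\frac\rho\eta=2.8063\ldots,\qquad \lambda=e^{-\sigma}=0.06042\ldots,$$
so that
$$\rho=\eta(1+\lambda)+3/e. \tag{1}$$

Our main result is that $\rho$ is the fixed-parameter threshold of the $p$-plant problem. Theorem 1 gives a randomized algorithm with ratio $\rho+\epsilon$. Theorem 2 shows that the ratio $\rho-\epsilon$ is NP-hard to attain, and is impossible in fixed-parameter time under Gap-ETH.

Theorem 3 shows that the excess over $1+2/e$ requires an unbounded number of depots. It also gives the ratio $\alpha_*+\epsilon$ for the 2-LFLP when the number of open depots is the parameter. This is below the polynomial-time barrier of [13].

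Equation (1) describes the hard instances. A fraction $1/e$ of the clients have no nearby open plant and pay three times their optimal cost. An optimal algorithm must spend nothing on depots for them. It must spend the same amount on every other group of clients, whether that group has one open plant or five. In [2, 3], the depots below different plants are rounded without regard to how many of those plants are open, so this balance is not achieved.

The new idea is to *treat each depot as a client*. We route a unit of flow from the depot through the fractional solution and count how many plants of this flow have been opened. The depot is then opened with an intensity inversely proportional to the count. This is the right intensity for every client whose flow uses the same plants as the depot's flow. Other clients may be served badly. However, their disagreement with the depot exhibits additional plants near them, which they can use when their own plants are all closed. We prove, for each client separately, that this gain covers the loss.

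Several ingredients are borrowed. Guessing leaders and radii comes from [5], and we find the leaders by distance sampling as in [9]. Our relaxation extends that of [3], and our clustering is a variant of that of Chudak and Shmoys [4]. Dividing by the number of open plants resembles contention resolution [8]. The lower bound composes two coverage problems, following the approach of [13].

### 1.4. Organization of the paper

Section 2 describes how depots are opened once the plants are known. Section 3 contains the main algorithm and its analysis, and Section 4 the matching lower bound. Section 5 treats instances with few depots. Section 6 lists what remains open. We write $x^+=\max\{x,0\}$.

## 2. An algorithm for opening the depots

In this section some plants and depots are already open. We are given a finite family of *links* $l=(k,i)$, possibly with repetitions, where $k$ is a depot and $i$ is an open plant. Link $l$ has length $b_l=c_{ki}$ and a mass $\mu_l\ge0$. Its cost for client $j$ is $c_{jl}=c_{jk}+b_l$. We assume:

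**(A)** For each link $l=(k,i)$, some depot within distance $b_l$ of $i$ is already open.

Let $X_j$ be the final connection cost of $j$. Assumption (A) and the triangle inequality give
$$X_j\le c_{jl}+2b_l\quad\text{for every link } l. \tag{2}$$
Represent the links by disjoint intervals of lengths $\mu_l$. Let $\mu_j(r)$ be the total mass of the links with $c_{jl}\le r$.

**Algorithm DEPOT**

*Step 1.* If the total mass is less than 1, go to Step 3. Otherwise let $\Omega_j$ be a set of measure 1 made of the cheapest links for $j$. Let $a_j$ and $\gamma_j$ be the largest values of $c_{jk}$ and of $c_{jl}$ on $\Omega_j$.

*Step 2.* Scan the clients by increasing $a_j+\gamma_j$. Make $j$ a *center* if $\Omega_j$ is disjoint from the sets of all earlier centers. For each center $j$, independently pick a uniform point of $\Omega_j$ and open the depot of its link.

*Step 3.* For each link, let $\mu'_l$ be its mass outside the sets of the centers. Open its depot independently with probability $\min\{1,\mu'_l\}$.

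**Lemma 1.** *Each link $l$ is picked at most $\mu_l$ times in expectation. For every client $j$ and every $r\ge 0$,*

*(i) $\Pr[X_j>r]\le e^{-\mu_j(r)}$;*

*(ii) if $\mu_j(r)\ge1$, then $X_j\le 2r$ always.*

*Proof.* The first statement is immediate. Part (i) follows from independence and $1-x\le e^{-x}$.

For (ii), note that $\gamma_j\le r$. Some center $j'$ with $a_{j'}+\gamma_{j'}\le a_j+\gamma_j$ shares a link with $j$. Using the link picked for $j'$ gives
$$X_j\le a_j+a_{j'}+\gamma_{j'}\le \gamma_j+2a_j .$$
The link that attains $a_j$ has length at most $\gamma_j-a_j$. So (2) gives $X_j\le 3\gamma_j-2a_j$. The average of the two bounds is $2\gamma_j$. □

The next lemma allows us to split the masses into simple pieces and evaluate each piece separately. Fix a client $j$ and a number $\tau$ such that $X_j\le3\tau$ always. A *scenario* is an assignment of masses to links, of one of two kinds.

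- A *direct* scenario puts mass $M\in[0,\sigma]$ on one link $l$. With $d=(c_{jl}-\tau)^+$, its value is
$$(1+\lambda)\tau+1.355\,d+2.3\min\{b_l,\tau\}\,(e^{-M}-\lambda).$$
- An *indirect* scenario specifies a number $c'\ge\tau$ and puts total mass $M\ge0$ on links with $c_{jl}\le c'$. Its value is
$$3\tau-0.93\,(1-e^{-M})(3\tau-c')^+ .$$

**Lemma 2.** *Suppose that a random scenario puts expected mass at most $\mu_l$ on each link $l$. Then $\mathrm E[X_j]$ is at most the expected value of the scenario.*

*Proof.* We have $\mathrm E[X_j]\le\tau+\int_\tau^{3\t au}\Pr[X_j>r]\,dr$, where the upper limit is $3\tau$. Let $m(r)$ be the mass that the scenario puts on links of cost at most $r$. Let $\chi(r)=0$ if the scenario is direct and $r\ge\tau+d+2b_l$, and let $\chi(r)=1$ otherwise. By (2), either $\chi(r)=1$ almost surely or $\Pr[X_j>r]=0$. Lemma 1(i) and Jensen's inequality therefore give
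$$\Pr[X_j>r]\le \mathrm E\bigl[\chi(r)e^{-m(r)}\bigr]. \tag{3}$$
We use (3) for $r<2\tau$.

Now let $r\ge2\tau$. Let $m_1$ be the expected direct mass at cost at most $r/2$, and $m_2$ the expected indirect mass at cost at most $r$. If $m_1\ge1$, then $\Pr[X_j>r]=0$ by Lemma 1(ii). Otherwise $e^{-1}\le e^{-m_1}\le1-\eta m_1$, and so
$$\Pr[X_j>r]\le e^{-m_1-m_2}\le 1-\eta m_1-e^{-1}(1-e^{-m_2}).$$
Apply Jensen's inequality to the last term. Then combine this bound and (3) with weights $0.1$ and $0.9$. In all cases we obtain $\Pr[X_j>r]\le\mathrm E[\chi(r)\phi(r)^+]$, where
$$\phi(r)=\begin{cases}0.9e^{-m(r)}+0.1\bigl(1-\eta\, m(r/2)\bigr)&\text{for a direct scenario,}\\ 1-(0.9+0.1/e)\bigl(1-e^{-m(r)}\bigr)&\text{for an indirect scenario.}\end{cases}$$

It remains to integrate for a fixed scenario. For an indirect one the result is at most its value, since $0.9+0.1/e>0.93$.

For a direct one we use
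$$0.9e^{-M}+0.1(1-\eta M)\le1.3(e^{-M}-\lambda).$$
This holds because $0.4e^{-M}+0.1\eta M$ has minimum $0.1\eta(1+\ln(4/\eta))>0.179>0.1+1.3\lambda$.

The levels $r<\tau+d$ contribute at most $d$ to the integral. Let $l_1$ and $l_2$ be the lengths of the parts of $[\tau+d,\tau+d+2b_l]$ that lie in $[\tau,2\tau]$ and in $[2\tau,3\tau]$. Since $m(r/2)=M$ for $r\ge2\tau+2d$, the integral is at most
$$d+\lambda l_1+(l_1+1.3\,l_2)(e^{-M}-\lambda)+0.2\eta Md .$$
We have $l_1\le\tau$, $\;l_1+l_2\le2\min\{b_l,\tau\}$ and $l_2-l_1\le d$. Hence $l_1+1.3l_2\le2.3\min\{b_l,\tau\}+0.15d$.

The resulting coefficient of $d$ is $1+0.2\eta M+0.15(e^{-M}-\lambda)$. It is convex in $M$, and it is below $1.355$ at both $M=0$ and $M=\sigma$. □

## 3. The algorithm for the $p$-plant problem

Fix an optimal solution with cost OPT and no unused facility. We may assume that each open depot sends all its clients to one plant. Let $c_j^*$ be the connection cost of $j$, and let $C^*=\sum_jc^*_j$. By trying all smaller budgets, we may also assume that exactly $p$ plants are open. Let $0<\epsilon\le1/2$.

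### 3.1. Leaders and the relaxation

**Lemma 3.** *Let $D_1,\dots,D_m$ be an unknown partition of $\mathcal D$ into nonempty sets. Suppose there are points $o_t$ and numbers $v_j$ with $c_{jo_t}\le v_j\le c^*_j$ for $j\in D_t$. In polynomial time one can sample clients $\ell_t$ and numbers $R_t$ such that the following hold with probability at least $(\epsilon/m)^{O(m)}$ divided by a polynomial:*

*(i) each $D_t$ contains a client $j$ with $c_{\ell_tj}+v_j\le R_t$;*

*(ii) $\sum_t\sum_{j\in D_t}(R_t-v_j)^+\le7\epsilon C^*$.*

*Proof.* Some $m$ clients form an $m$-median solution of cost at most $2C^*$. The 6-approximation of [12] therefore finds a set $A$ of at most $m$ clients with $\sum_jc(j,A)\le12C^*$.

Choose each $\ell_t$ independently. With probability $1/2$, choose it uniformly from $A$. Otherwise choose it from $\mathcal D$ with probability proportional to $c(j,A)$, or arbitrarily if all these distances vanish.

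Let $L_t$ consist of the $\lceil\epsilon|D_t|\rceil$ clients of $D_t$ with the smallest $v_j$, and let $w_t$ be the largest of these values. Then
$$\sum_{j\in D_t}(w_t-v_j)^+\le\epsilon|D_t|w_t\le2\epsilon\sum_{j\in D_t}v_j.$$
If $\sum_{j\in L_t}c(j,A)>\epsilon^2C^*/m$, then $\ell_t\in L_t$ with probability at least $\epsilon^2/(24m)$. Otherwise some point of $A$ is within distance $\epsilon C^*/(m|D_t|)$ of $L_t$, and it is chosen with probability at least $1/(2m)$. When these events occur for all $t$, the numbers $w_t+\epsilon C^*/(m|D_t|)$ satisfy (i), and satisfy (ii) with $3\epsilon$ in place of $7\epsilon$.

Guess $c_{\max}=\max_jc^*_j$ among the polynomially many path costs. Round the numbers up to the grid $(\epsilon c_{\max}/n)(1+\epsilon)^s$, $s=0,1,\dots$. This adds at most $4\epsilon C^*$ to (ii). Only $O(\epsilon^{-1}\log(n/\epsilon))$ grid points are relevant, and we guess each $R_t$ among them. Finally, $(\log n)^m\le m^{O(m)}n$. □

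Apply Lemma 3 with $m=p$ and $v_j=c^*_j$, where $D_t$ is the set of clients of the $t$-th optimal plant $o_t$. We call the indices $t=1,\dots,p$ *slots*.

A *configuration* of slot $t$ is a tuple $g=(t,i,k_0,k_1)$, where $i$ is a plant, $k_0$ and $k_1$ are depots, and $c_{\ell_tk_1}+c_{k_1i}\le R_t$. Its cost $f_g$ is the cost of opening the set $\{i,k_0,k_1\}$. Let $\mathcal G_t$ be the set of configurations of slot $t$.

The links of $g$ are the pairs $(g,k)$ with $c_{ki}\ge c_{k_0i}$. Put $b_{gk}=c_{ki}$ and $c_{jgk}=c_{jk}+b_{gk}$. Let $f_{gk}=0$ if $k\in\{k_0,k_1\}$, and $f_{gk}=f_k$ otherwise.

If one configuration is opened in every slot, then (A) holds for their links. Moreover, $j$ pays at most $3\tau_j$, where
$$\tau_j=\tfrac13\min_t\,(c_{j\ell_t}+R_t).$$

A *unit flow* for given $(y,z)$ is a vector $x\ge0$ with
$$x_{gk}\le z_{gk},\qquad x_g:=\sum_kx_{gk}\le y_g,\qquad\sum_gx_g=1.$$
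Our relaxation is
$$\begin{aligned}\text{Min}\quad&\sum_gf_gy_g+\sum_{g,k}f_{gk}z_{gk}+\sum_{j,g,k}\max\{c_{jgk},\tau_j\}\,x^j_{gk}\\ \text{s.t.}\quad&\sum_{g\in\mathcal G_t}y_g=1\quad\text{for all }t,\\ &x^j\text{ is a unit flow for }(y,z)\quad\text{for all } j\in\mathcal D.\end{aligned}\tag{4}$$

When Lemma 3 succeeds, the value of (4) is at most $(1+7\epsilon)\mathrm{OPT}$. To see this, use $o_t$ in slot $t$. Let $k_0$ be the nearest depot assigned to $o_t$, and let $k_1$ be the depot of the client in Lemma 3(i). The optimal solution is then feasible for (4), with the same opening cost. For $j\in D_t$ we have $3\tau_j\le c_j^*+2R_t$, and hence $\tau_j\le\max\{c^*_j,R_t\}$. Lemma 3(ii) gives the bound.

### 3.2. The rounding

**Algorithm COUNT**

*Step 1.* Solve (4), and discard the configurations with $y_g=0$.

*Step 2.* For each depot $k$, regard $k$ as a client. With $(y,z)$ fixed, compute a unit flow $x^k$ minimizing $\sum_{g,k'}(c_{kk'}+b_{gk'})x^k_{gk'}$.

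*Step 3.* Independently for each slot $t$, choose $g_t\in\mathcal G_t$ with probability $y_{g_t}$. Open its plant and its two depots.

*Step 4.* Let $U_1,\dots,U_p$ be independent and uniform on $[0,1]$. For a client or depot $v$, define
$$\xi^v_t=\mathbf 1\bigl[U_t< x^v_{g_t}/y_{g_t}\bigr],\qquad \theta^v_t=\mathrm E[\xi^v_t]=\sum_{g\in\mathcal G_t}x^v_g .$$
For each link $(g_t,k)$ put
$$s_{tk}=\frac{\sigma}{1+0.6\,\theta^k_t+\sum_{u\ne t}\xi^k_u},\qquad \mu_{tk}=\mathrm E_U[s_{tk}]\,\frac{z_{g_tk}}{y_{g_t}} .$$
Here $\mathrm E_U$ averages over $U_1,\dots,U_p$ with $g_1,\dots,g_p$ fixed.

*Step 5.* Run Algorithm DEPOT with the masses $\mu_{tk}$.

*Remark 1.* The expectation in Step 4 concerns a sum of independent Bernoulli variables, so dynamic programming computes it in polynomial time. The connection analysis needs only lower bounds on the masses. We may therefore replace $\sigma$ by a slightly larger rational number when running the algorithm.

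At most $p$ plants are opened. Note that $\sum_t\theta^v_t=1$ for every $v$. We first bound the opening cost.

**Lemma 4.** *The expected opening cost is at most $\sum_g f_gy_g+\rho\sum_{g,k}f_{gk}z_{gk}$.*

*Proof.* Since $s_{tk}$ is independent of $g_t$, it suffices to show that $\mathrm E[s_{tk}]\le\rho$. Write $\theta=\theta_t^k$. Then
$$\frac{\mathrm E[s_{tk}]}\sigma=\int_0^1w^{0.6\theta}\prod_{u\ne t}\bigl(1-\theta^k_u(1-w)\bigr)dw\le\int_0^1w^{0.6\theta}e^{-(1-\theta)(1-w)}dw .$$
The last integral is convex in $\theta$. It equals $\eta$ at $\theta=0$, and $5/8<\eta$ at $\theta=1$. □

### 3.3. The connection cost

Fix a client $j$, and omit its index from $x^j$, $\xi^j_t$, $\theta^j_t$ and $\tau_j$. Put
$$d_{gk}=(c_{jgk}-\tau)^+,\qquad\bar d=\sum_{g,k}x_{gk}d_{gk}.$$
The client contributes $\tau+\bar d$ to (4). Our goal is to prove $\mathrm E[X_j]\le\rho(\tau+\bar d)$. Let
$$P=\prod_t(1-\theta_t),\qquad Q_t=\prod_{u\ne t}(1-\theta_u),\qquad\Delta=\frac1e-P,\qquad N_t=1+\sum_{u\ne t}\xi_u.$$
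Then $\Delta\ge0$ and $Q_t\le e^{\theta_t-1}$.

For a depot $k$, call slot $u$ *extra* if $\xi^k_u=1$ and $\xi_u=0$. Let $\alpha_u$ be the probability of this event, and put
$$\delta_k=\sum_u\alpha_u=\sum_g(x^k_g-x_g)^+=\sum_g(x_g-x^k_g)^+\le1 .$$
Thus $\delta_k$ measures the disagreement between the client and the depot. Let $B_{tk}$ be the number of extra slots other than $t$.

The first observation is that extra slots provide short routes.

**Lemma 5.** *Let $(g,k)$ be a link with $\delta_k>0$, and put $c'=\tau+2c_{jk}+\bar d/\delta_k$. Every link $(g',k')$ with $x^k_{g'}>x_{g'}$ and $x^k_{g'k'}>0$ has $c_{jg'k'}\le c'$. Moreover,*
$$3\tau-c'\ge2b_{gk}-2d_{gk}-\bar d/\delta_k.$$

*Proof.* Consider the links $(g'',k'')$ with $x_{g''}>x^k_{g''}$ and $x_{g''k''}>x^k_{g''k''}$. They carry at least $\delta_k$ of the flow $x$. Hence one of them costs $j$ at most $\tau+\bar d/\delta_k$.

A small amount of $x^k$ can feasibly be moved from $(g',k')$ to that link. Since $x^k$ is optimal, $(g',k')$ is no more expensive for $k$ than that link is. Two applications of the triangle inequality give the first claim. The second follows from $c_{jk}\le\tau+d_{gk}-b_{gk}$. □

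Given $g_1,\dots,g_p$, we define a random scenario by drawing $U_1,\dots,U_p$.

- *If some $\xi_t=1$*, choose such a slot $t$ uniformly. Choose $k$ with probability $x_{g_tk}/x_{g_t}$. The scenario is direct, on the link $(g_t,k)$, with
$$M=\frac{\sigma N_t}{N_t+B_{tk}+0.6\,\theta^k_t}\le\min\{\sigma,\,N_ts_{tk}\}.$$
- *If all $\xi_t=0$*, independently choose a link $(g,k)$ with probability $x_{gk}$; its configuration need not be open. Let $J$ be the set of extra slots for $k$. For each $u\in J$, let $\zeta_u$ be the probability distribution on depots $k'$ proportional to $(x^k_{g_uk'}-x_{g_uk'})^+$, and put mass $\zeta_u(k')s_{uk'}$ on $(g_u,k')$. The scenario is indirect, with $c'$ as in Lemma 5. If $\delta_k=0$, it has no mass and we take $c'=3\tau$.

We check the hypothesis of Lemma 2, using that $s_{uk'}$ does not depend on $U_u$. The direct scenarios put expected mass at most $\mathrm E_U[s_{uk'}]\,x_{g_uk'}/y_{g_u}$ on $(g_u,k')$. For a fixed $k$, slot $u$ is extra with probability $(x^k_{g_u}-x_{g_u})^+/y_{g_u}$, and
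$$(x^k_{g_u}-x_{g_u})^+\zeta_u(k')\le(x^k_{g_uk'}-x_{g_uk'})^+\le z_{g_uk'}-x_{g_uk'} .$$
So the total expected mass on $(g_u,k')$ is at most $\mu_{uk'}$.

To evaluate the scenarios, define
$$h(w)=e^{-\sigma/(1+w)},\qquad\psi(w)=2.3\,(h(w)-\lambda)\qquad(w\ge0).$$
The function $h$ is increasing. It is convex on $[0,\sigma/2-1]$ and concave afterwards. Also $\psi(0)=0$ and
$$\psi'\le 9.2\,e^{-2}/\sigma<4/9. \tag{5}$$

Let $\Gamma_0=0$, and let $\Gamma_a=1-h(\max\{3/a,3/4\})$ for integers $a\ge1$. Thus
$$\Gamma_1=0.5042\ldots,\quad\Gamma_2=0.6745\ldots,\quad\Gamma_3=0.7541\ldots,\quad\Gamma_a=0.7988\ldots\ \ (a\ge4).$$
This sequence is nondecreasing and concave.

**Lemma 6.** *Condition on an indirect scenario with a given link $(g,k)$ and a given set $J$, leaving $g_1,\dots,g_p$ random. Then $\mathrm E[1-e^{-M}]\ge\Gamma_{|J|}$.*

*Proof.* Let $a=|J|\ge1$, and condition further on $(g_u,U_u)$ for $u\in J$. The mass $M$ is the average of $a\,s_{uk'}$ over uniform $u\in J$ and $k'\sim\zeta_u$. Put
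$$W=0.6\,\theta_u^{k'}+\sum_{v\notin J}\xi^{k'}_v .$$
Then $e^{-as_{uk'}}\le h(W/a)$. By convexity of the exponential, it suffices to bound $\mathrm E[h(W/a)]$.

For $v\notin J$ we have conditioned on an event of probability $1-\theta_v-\alpha_v$ in slot $v$. The conditional mean of $\xi^{k'}_v$ is therefore at most $\theta^{k'}_v+\theta_v+\alpha_v$. It follows that $\mathrm E[W]\le3$.

The tangent to $h$ at $3/4$ has value $0.062\ldots>h(0)$ at zero. Hence every tangent at a point $w\ge3/4$ lies above $h$ on $[0,\infty)$. This gives $\mathrm E[h(W/a)]\le h(\max\{3/a,3/4\})$. □

For a link $(g,k)$ in slot $t$, define its *loss* and *gain* by
$$L=\mathrm E\Bigl[\frac1{N_t}\psi\Bigl(\frac{B_{tk}+0.6\,\theta^k_t}{N_t}\Bigr)\Bigr],\qquad G=\min\Bigl\{P\,\mathrm E[\Gamma_B],\ \frac{\delta_k}4\Bigr\}.$$
Here $B$ is the number of extra slots, conditioned on all $\xi_u=0$. It is a sum of independent Bernoulli variables with means $\pi_u=\alpha_u/(1-\theta_u)$. We take this as its definition, with $\pi_u=0$ if $\theta_u=1$. Since $\alpha_u\le\pi_u\le\alpha_u+\theta_u$, its mean $Y$ satisfies $\delta_k\le Y\le2$.

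Given the outcomes in the slots other than $t$, the scenario is direct on $(g,k)$ with probability $x_{gk}/N_t$. By (1),
$$(1-P)(1+\lambda)+3P=\rho-(2-\lambda)\Delta.$$
Lemmas 2, 5 and 6, together with $G\le\delta_k/4$, now give
$$\begin{aligned}\mathrm E[X_j]\le{}&\bigl(\rho-(2-\lambda)\Delta\bigr)\tau+\sum_{g,k}x_{gk}\min\{b_{gk},\tau\}\,(L-1.86\,G)\\&+\sum_{g,k}x_{gk}d_{gk}\Bigl(1.355\,\mathrm E[1/N_t]+1.86\,G+\frac{0.93}4\Bigr).\end{aligned}\tag{6}$$

The loss may exceed the gain when the client's flow is concentrated in a few slots. In that case $\Delta$ is large, and the next two lemmas show that it pays for the difference. Let
$$I(Q)=\int_0^1w\,e^{w-1}Q^w\,dw .$$
This function is concave on $[0,1]$, and $I(Q)\ge Q/e$.

**Lemma 7.** $\sum_t\theta_t^2\,I(Q_t)\le\Delta$.

*Proof.* The function $e^{w-1}\prod_t(1-w\theta_t)$ equals $1/e$ at $w=0$ and $P$ at $w=1$. Since $\sum_t\theta_t=1$, its derivative is
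$$-w\,e^{w-1}\sum_t\theta_t^2\prod_{u\ne t}(1-w\theta_u).$$
Integrate, and use $1-w\theta_u\ge(1-\theta_u)^w$. □

**Lemma 8.** *For every link in slot $t$,*
$$L-1.86\,G\le\Delta/2+1.439\,\theta_tI(Q_t).$$

*Proof.* Write $\theta=\theta_t$, $Q=Q_t$ and $\delta=\delta_k$. Write $\theta^k_t=\alpha_t+\kappa$, where $\kappa=\Pr[\xi_t=\xi^k_t=1]$. Then $\kappa\le\theta$ and $\kappa+\delta\le1$. We first show that $L-1.86G\le\max\{T_0,T_1\}$, where
$$T_0=\theta\Bigl(\frac Q5+\frac1{15}\Bigr),\qquad T_1=T_0+\frac{1-Q}9+Q\Bigl(0.43\theta+0.34\theta(1-\theta)^2-0.28(1-\theta)\Bigr).$$

By (5) and $\mathrm E[N_t^{-2}]\le(1+3Q)/4$, we have $L\le4\delta/9+T_0$. This settles the case $G=\delta/4$. From now on, assume $G=P\,\mathrm E[\Gamma_B]$.

*Bounding the loss.* Conditioned on slot $u\neq t$ being extra, the event $N_t\ge2$ has probability at most $1-Q$. By (5), this event contributes at most $(1-Q)(\delta+0.6\kappa)/9$ to $L$.

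For the event $N_t=1$, define $\bar\psi(a)=0.34a+0.09\min\{a,1\}$. We have $\psi(1)<0.43$ and $\psi(2)-\psi(1)<0.34$. So concavity of $\psi$ on $[1,\infty)$ gives $\psi\le\bar\psi$ on the nonnegative integers.

Let $B'$ be $B$ without its term for slot $t$. Then $\mathrm E[\bar\psi(B)]\ge\mathrm E[\bar\psi(B')]+0.34\pi_t$. Using $Q=P+\theta Q$ and $Q\alpha_t=P\pi_t$, the event $N_t=1$ contributes at most
$$Q\Bigl(\mathrm E[\bar\psi(B')]+\tfrac4{15}(\alpha_t+\kappa)\Bigr)\le P\,\mathrm E[\bar\psi(B)]+\theta Q\,\mathrm E[\bar\psi(B')]+\tfrac4{15}Q\kappa .$$

*Subtracting the gain.* The listed values of $\Gamma_a$ show that, for all integers $a\ge0$,
$$1.86\,\Gamma_a-\bar\psi(a)\ge1.36(1-0.38^a)-0.34a .$$
Since $\mathrm E[0.38^B]\le e^{-0.62Y}$, we get
$$\mathrm E[1.86\,\Gamma_B-\bar\psi(B)]\ge1.36(1-e^{-0.62Y})-0.34Y\ge0.28\min\{Y,1\}.$$
For the last step, the middle expression is concave, vanishes at $Y=0$, and exceeds $0.28$ at $Y=1$ and $Y=2$. Altogether,
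$$L-1.86G\le-0.28(1-\theta)Q\min\{Y,1\}+\theta Q\,\mathrm E[\bar\psi(B')]+\frac{(1-Q)\delta}9+\kappa\Bigl(\frac Q5+\frac1{15}\Bigr).$$

If $Y\le1$, use $\mathrm E[\bar\psi(B')]\le0.43Y$, $\;\delta\le Y$ and $\kappa\le\theta$. The resulting bound is affine in $Y$. It is $T_0$ at $Y=0$ and at most $T_1$ at $Y=1$.

If $Y\ge1$, use $\mathrm E[B']\le\delta+1-\theta\le2-\theta-\kappa$. This gives $\mathrm E[\bar\psi(B')]\le0.43+0.34(1-\theta-\kappa)$. Checking $\kappa=0$ and $\kappa=\theta$ shows that
$$0.34\,\theta(1-\theta-\kappa)+\kappa/5\le0.34\,\theta(1-\theta)^2+\theta/5 .$$
So the bound is again at most $T_1$.

*The remaining inequality.* We must show that
$$\max\{T_0,T_1\}\le\tfrac12\bigl(e^{-1}-(1-\theta)Q\bigr)+1.439\,\theta I(Q)\qquad\text{for }0\le Q\le e^{\theta-1}.$$
The left side is convex in $Q$ and the right side is concave, so it suffices to check the endpoints. At $Q=0$ the inequality follows from $1/9+1/15<1/(2e)$.

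Let $Q=e^{\theta-1}$. Then $T_0\le(1/5+e/15)\theta Q\le1.439\,\theta Q/e$, which suffices for $T_0$. After multiplication by $e$, the inequality for $T_1$ follows from
$$e^\theta\bigl(0.109+0.75\theta-0.68\theta^2+0.34\theta^3\bigr)\le\frac12-\frac e9-\frac{e\theta}{15}+1.439\,\theta\int_0^1we^{\theta w}dw. \tag{7}$$

The Taylor coefficients of the left side are nonnegative and sum to $0.519e$. So on $[0,1]$ the left side is at most
$$0.109+0.859\theta+0.125\theta^2+0.054\theta^3+0.266\theta^4 .$$
The right side is at least
$$0.197+0.538\theta+0.479\theta^2+0.179\theta^3+0.047\theta^4 .$$
The difference of these polynomials is $0.088-0.321\theta+0.354\theta^2+\theta^3(0.125-0.219\theta)$. This is at least
$$\min\{0.088-0.321\theta+0.354\theta^2,\ \ 0.213-0.54\theta+0.354\theta^2\}.$$
Both quadratics have negative discriminant, which proves (7). □

**Theorem 1.** *For every $0<\epsilon\le 1/2$, the metric $p$-plant problem has a randomized algorithm that returns, with probability at least $2/3$, a feasible solution of cost at most $(\rho+\epsilon)\mathrm{OPT}$. Its running time is $(p/\epsilon)^{O(p)}$ times a polynomial in the input size.*

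*Proof.* The right side of Lemma 8 is nonnegative, and the links of slot $t$ carry flow $\theta_t$. By Lemmas 7 and 8, the first sum in (6) is at most
$$\tau\sum_t\theta_t\bigl(\Delta/2+1.439\,\theta_tI(Q_t)\bigr)\le1.939\,\Delta\tau\le(2-\lambda)\Delta\tau .$$

For the second sum, put $w=1-\theta_t$. We have $\mathrm E[1/N_t]\le(1+e^{-w})/2$. Since $\Gamma$ is concave and $Y\le2$, we also have $G\le P\,\Gamma_2\le0.675\,we^{-w}$. The coefficient of $x_{gk}d_{gk}$ is therefore at most
$$0.91+e^{-w}(0.6775+1.256w)\le0.91+0.85<\rho .$$
Here we used $0.6775+1.256w\le0.85(1+w+w^2/2)$.

Thus $\mathrm E[X_j]\le\rho(\tau+\bar d)$ for every client. Together with Lemma 4, this bounds the expected cost of Algorithm COUNT by $\rho$ times the value of (4).

When Lemma 3 succeeds, Markov's inequality gives cost at most $(1+\epsilon)(1+7\epsilon)\rho\,\mathrm{OPT}$ with probability at least $\epsilon/2$. Repeat the whole procedure $(p/\epsilon)^{O(p)}$ times a polynomial number of times, skipping any trial in which (4) is infeasible. Return the cheapest solution, and rescale $\epsilon$. □

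## 4. A matching lower bound

We use Gap-ETH in its randomized form. It asserts that, for some $\delta>0$, no randomized algorithm with running time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulas on $N$ variables from those in which every assignment violates a $\delta$ fraction of the clauses. We need two known results, each valid for every $\epsilon>0$.

**Lemma 9** ([6, 5]; see also [14])**.** *Given a family $\mathcal A$ of subsets of $U$ and an integer $p$, it is NP-hard to distinguish the following cases:*

- *some $p$ sets cover $U$;*
- *every $p$ sets miss at least a fraction $1/e-\epsilon$ of $U$.*

*Under Gap-ETH, they cannot be distinguished in time $T(p)$ times a polynomial, for any computable $T$.*

**Lemma 10** ([6, 7])**.** *Given a family $\mathcal B$ of subsets of $V$ and an integer $q$, it is NP-hard to distinguish the following cases:*

- *some $q$ sets cover $V$;*
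- *for every $s\le4$, every $sq$ sets miss at least a fraction $e^{-s}-\epsilon$ of $V$.*

The bound in [7] has $(1-1/q)^{sq}$ in place of $e^{-s}$. The difference is absorbed in $\epsilon$, because instances with bounded $q$ can be decided by enumeration.

**Theorem 2.** *For every $\epsilon>0$, it is NP-hard to approximate the metric $p$-plant problem within $\rho-\epsilon$. Under Gap-ETH, no randomized algorithm with running time $T(p)$ times a polynomial, with $T$ computable, has this ratio. Both statements hold with free plants and equal depot costs.*

*Proof.* Start from an instance $(U,\mathcal A,p)$ of Lemma 9. Whether $p$ sets cover $U$ is a question in NP. By Lemma 10 we can therefore compute, in polynomial time, an instance $(V,\mathcal B,q)$ such that both instances are in their first case or both are in their second.

The plants are the sets $A\in\mathcal A$, with cost zero and budget $p$. The clients are the pairs $(u,v)\in U\times V$. The depots are the triples $(u,A,B)$ with $u\in A\in\mathcal A$ and $B\in\mathcal B$. Each depot costs $\lambda|V|/q$; a close rational approximation suffices.

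Join $(u,A,B)$ by edges of length $1/2$ to the plant $A$ and to all clients $(u,v)$ with $v\in B$. The metric is the shortest-path distance, truncated at 3.

In the first case, open $p$ plants that cover $U$. For each $u$, choose an open plant $A\ni u$, and open $q$ depots $(u,A,B)$ whose sets $B$ cover $V$. The total cost is at most $(1+\lambda)|U||V|$.

In the second case, consider any feasible solution. Charge the cost of each depot $(u,A,B)$ equally to the clients $(u,v)$, $v\in V$.

Suppose first that no open plant contains $u$. A path from $(u,v)$ to an open plant must pass through a plant containing $u$, and afterwards through a client $(u',v')$ with $u'\ne u$. It has at least six edges, so every client $(u,v)$ pays at least 3.

For an arbitrary $u$, suppose that $sq$ depots $(u,\cdot,\cdot)$ are open. The graph is bipartite, with the depots on one side. A client with no adjacent open depot therefore pays at least 2, and every client pays at least 1. If $s\le4$, the average charge to the clients $(u,v)$ is at least
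$$1+e^{-s}+\lambda s-\epsilon\ge1+\lambda(1+\sigma)-\epsilon .$$
If $s>4$, the same lower bound holds because $4>1+\sigma$.

At least a fraction $1/e-\epsilon$ of $U$ is uncovered. By (1), the cost per client is at least
$$\frac3e+\eta\bigl(1+\lambda+\lambda\sigma\bigr)-O(\epsilon)=\rho(1+\lambda)-O(\epsilon).$$
The two cases thus differ by a factor $\rho-O(\epsilon)$. The reduction takes polynomial time and preserves $p$. □

## 5. Variants with few depots

The instances of Section 4 need many depots. We now show that when the depots are few, the single-level ratios can be attained.

**Theorem 3.** *For every $0<\epsilon\le1/2$, there are randomized algorithms with running time $(m/\epsilon)^{O(m)}$ times a polynomial that achieve the following ratios with probability at least $2/3$:*

*(a) $\alpha_*+\epsilon$ for the metric 2-LFLP, if some optimal solution has at most $m$ depots;*

*(b) $1+2/e+\epsilon$ for the metric $p$-plant problem with the additional constraint $|S_1|\le m$.*

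*Under Gap-ETH, the constant in (b) is optimal among fixed-parameter algorithms.*

*Proof.* We may assume that the optimal solution uses exactly $m$ depots, indexed by $h$. Apply Lemma 3 to their sets of clients, with $v_j$ the distance from $j$ to its depot. This gives $\ell_h$ and $R_h$.

Guess also which depots share a plant, and let $t(h)$ index the plant of depot $h$. Guess the distance $b_h$ between them, rounded up to the grid of Lemma 3.

A *route* is a triple $a=(h,k,i)$ with $c_{\ell_hk}\le R_h$ and $c_{ki}\le b_h$. Its cost for $j$ is $\hat c_a=\max\{c_{jk},R_h\}+b_h$. Consider nonnegative variables with
$$\sum_iy_{ti}=1,\qquad\sum_kz_{hki}=y_{t(h)i},$$
and for each client a flow $x\ge 0$ with
$$x_a\le z_a,\qquad\sum_{h:\,t(h)=t}\sum_kx_{hki}\le y_{ti},\qquad\sum_ax_a=1 .$$
Minimize $\sum f_iy_{ti}+\sum f_kz_{hki}$ plus the sum of $\sum_a\hat c_ax_a$ over the clients. For correct guesses the value is at most $(1+O(\epsilon))\mathrm{OPT}$.

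A *draw* for $t$ opens one plant, choosing $i$ with probability $y_{ti}$. Then, independently for each $h$ with $t(h)=t$, it opens one depot, choosing $k$ with probability $z_{hki}/y_{ti}$. For each $t$ we make one draw, followed by a Poisson number of independent further draws with mean $\gamma-1$. We take $\gamma=\alpha_*$ in (a) and $\gamma=1$ in (b). The expected opening cost is at most $\gamma$ times the fractional one, and in (b) both budgets are respected.

Fix a client $j$ and a route $a=(h,k,i)$. Going through $\ell_h$ shows that $X_j\le\hat c_a+2R_h$ always. If a draw for $t(h)$ selects $i$, it opens a depot within distance $b_h$ of $i$, and then $X_j\le\hat c_a+2b_h$. Define
$$\phi_a(r)=\begin{cases}0&\text{if } r<\hat c_a,\\ \eta&\text{if }\hat c_a\le r<\hat c_a+2b_h,\\ 1&\text{otherwise.}\end{cases}$$

Suppose that a draw for $t$ selects $i$. It serves $j$ at cost at most $r$ with probability at least $\sum_a\phi_a(r)x_a/y_{ti}$, where the sum is over the routes belonging to $t$ and $i$. Indeed, if some $\phi_a(r)=1$ this probability is 1. Otherwise the bound follows from $1-e^{-w}\ge\eta w$ on $[0,1]$.

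By independence and convexity,
$$\Pr[X_j>r]\le\sum_ax_a\,\mathbf 1[r<\hat c_a+2R_h]\,e^{-\gamma\phi_a(r)} .$$
Since $\gamma<e\ln2$, we have $e^{-\gamma\eta}\le2e^{-\gamma}$. Integration over $r$ gives
$$\mathrm E[X_j]\le\sum_ax_a\bigl(\hat c_a+2e^{-\gamma}(R_h+b_h)\bigr)\le(1+2e^{-\gamma})\sum_ax_a\hat c_a .$$
Repetition as in Theorem 1 proves (a) and (b).

Finally, the problem in (b) contains $m$-median. Hence its ratio cannot be improved under Gap-ETH [5]. □

## 6. Concluding remarks

We have not determined the polynomial-time threshold of either the 2-LFLP or the $p$-plant problem. The only step of our main algorithm that takes more than polynomial time is finding the leaders and radii. Their sole purpose is to give each client a fallback route of about three times its optimal cost. For one level, the iterative rounding of [15, 11] manages without such guesses. It would be interesting to combine it with Algorithm COUNT.

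A smaller question is whether the bound 1.539 of [13] can be attained for the 2-LFLP when only the number of open plants is a parameter. In that setting one opens more plants and uses a lower depot intensity. The gain in Lemma 8 then shrinks while the loss grows, and our estimates no longer suffice.
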